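\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{assump}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\title{A short proof of acceleration for dynamically sampled FISTA
with multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jofr\'e and Thompson proved that FISTA with growing mini-batches keeps
its $\mathcal O(t^{-2})$ rate on smooth convex composite problems when
the standard deviation of the oracle grows linearly with the distance
to a solution. We give a short, self-contained proof. The query points
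are averages of points whose distance to the solution is already part
of the FISTA energy. The running maximum of the expected energy
therefore satisfies a scalar linear recursion, which gives the rate and
the boundedness of the iterates together. We recover the theorem for
the same algorithm and parameters, with constants no larger. We also
obtain a bound that involves only the starting point and the problem
data. Their linear rate for strongly convex problems follows in a few
more lines.
\end{abstract}

\section{Introduction}

This paper concerns the stochastic composite problem
\begin{equation}\label{eq:problem}
g^*:=\min_{x\in X}\{g(x):=f(x)+\varphi(x)\},\qquad f(x):=\E F(x,\xi).
\end{equation}
The set $X\subset\R^d$ is closed and convex, $\varphi:X\to\R$ is convex
and lower semicontinuous, and $f$ is smooth and convex. A method has
access to proximal steps for $\varphi$ and to sampled gradients
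$\nabla F(y,\xi)$. We assume that \eqref{eq:problem} has a solution and
fix an arbitrary one, $x^*$.

\begin{assump}[Sampling]\label{as:iid}
All samples are independent copies of $\xi$. The starting point lies in
$X$. It is deterministic or, more generally, square integrable and
independent of the samples.
\end{assump}

\subsection{Assumptions on the oracle}

Let $\sigma(y)^2:=\E\|\nabla F(y,\xi)-\nabla f(y)\|^2$ and
$\sigma_*:=\sigma(x^*)$. Let $Y\supset X$ be a convex set containing
the points at which the method calls the oracle.

\begin{assump}[Smoothness and multiplicative noise]\label{as:noise}
On $Y$, the function $f$ is convex, $\nabla f$ is $L$-Lipschitz and
$\E\nabla F(y,\xi)=\nabla f(y)$. Moreover $\sigma_*<\infty$ and, for
some $\sigma_L>0$,
\begin{equation}\label{eq:noise}
\sigma(y)\le\sigma_*+\sigma_L\|y-x^*\|,\qquad y\in Y.
\end{equation}
\end{assump}

These are the hypotheses of Jofr\'e and Thompson \cite{JT}. They are
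written there on $X$, but applied at the extrapolated points of FISTA,
which may leave $X$. Naming $Y$ makes this use explicit. Condition
\eqref{eq:noise} allows unbounded variance, as in least squares with a
random design. It is a form of the Blum--Gladyshev condition, whose
history is told in \cite{AMW}.

\subsection{Related work and contributions}

Ghadimi and Lan \cite{GL} obtained the accelerated rate with growing
batches under bounded variance. The main theorem of
\cite{JT}\footnote{Theorem 1, which includes the conclusion of
Proposition 2. All numbering refers to the arXiv text of May 2017.}
obtains it under \eqref{eq:noise} for a sampled version of FISTA
\cite{BT}. The difficulty is that the error depends on the variance,
which in turn depends on iterates not known to be bounded. The proof in
\cite{JT} has three stages. It derives an energy inequality by a long
expansion of squares. It then bounds the iterates by examining the
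first crossing of a threshold after a burn-in time $t_0$. Finally, it
inserts that bound into the energy inequality.

Later papers treat related methods. Ilandarideva, Juditsky, Lan and Li
\cite{IJLL} study accelerated schemes whose variance is controlled by
the objective gap. Salzo \cite{Salzo} studies stochastic FISTA under
growth conditions of the strong-growth type. Nyl\"of et al.\
\cite[Appendix B.11]{Nylof} analyze FISTA with multiplicative noise by
relating each variance to the earlier ones, and obtain acceleration
down to an accuracy set by the noise. We are not aware of a second
proof of the full statement in \cite{JT}.

The tools we use all have precedents.
\begin{itemize}
\item Deriving the FISTA energy inequality from a single comparison
point is classical \cite{Tseng,CD}.
\item Comparing a noisy proximal step with the exact one appears in
\cite{XZ,AFM}. Condat and Richt\'arik \cite[Lemma 3.5]{CR} give a sharp
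inequality of this kind, and we claim no priority for
Lemma~\ref{lem:step}.
\item Boundedness of the deterministic iterates by averaging is due to
Bo\c t, Fadili and Nguyen \cite{BFN} and Jang and Ryu \cite{JR}.
Similar inductions are used for other accelerated stochastic methods in
\cite{GDG,JL}.
\item Without momentum, a Gr\"onwall bound of the same shape as our
Proposition~\ref{prop:bounded} is \cite[Proposition 3.2]{VAF}.
\end{itemize}
Our contribution is to combine them into a short proof of the whole
theorem, based on the following observation.
\begin{quote}
\emph{The largest expected energy seen so far bounds the mean squared
distance from the next query point to $x^*$. Hence it bounds the next
variance, and satisfies a linear recursion by itself.}
\end{quote}

(i) \textsf{Smooth convex problems.} The recursion holds from the first
iteration, and solving it gives both the rate and
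$\mathsf L^2$-boundedness. This needs no threshold argument, no burn-in
time and no second pass through the energy inequality. The particular
estimates stated in \cite{JT} then follow by substitution
(Theorem~\ref{thm:main}).

(ii) \textsf{Smooth strongly convex problems.} The same one-step
inequality yields Theorem 2 of \cite{JT} (Theorem~\ref{thm:strong}).

Section~\ref{sec:prelim} proves the one-step inequality.
Sections~\ref{sec:convex} and~\ref{sec:strong} treat the two classes of
problems. The Appendix proves three textbook facts, so that no outside
result is needed.

\section{Preliminaries and notation}\label{sec:prelim}

Write $\Delta(x):=g(x)-g^*\ge0$ and
$\ell(y;x):=f(y)+\langle\nabla f(y),x-y\rangle$. Let $c\in[0,L]$ be a
modulus of strong convexity of $f$ on $Y$, with $c=0$ allowed. A
\emph{sampled step from $y$ with stepsize $\alpha$ and batch size $N$}
draws fresh samples $\xi_1,\dots,\xi_N$ and returns
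\begin{equation}\label{eq:step}
z:=\argmin_{u\in X}\Big\{\langle G,u\rangle+\varphi(u)
+\frac{\|u-y\|^2}{2\alpha}\Big\},
\qquad G:=\frac1N\sum_{j=1}^N\nabla F(y,\xi_j).
\end{equation}

\begin{lemma}\label{lem:basic}
Let $x\in X$ and $y\in Y$ be fixed.
\begin{itemize}
\item[(a)] If $h-\|\cdot\|^2$ is convex on $X$ and $z$ minimizes $h$
over $X$, then $h(z)+\|z-x\|^2\le h(x)$.
\item[(b)] $\frac c2\|x-y\|^2\le f(x)-\ell(y;x)\le\frac L2\|x-y\|^2$.
\item[(c)] $\E G=\nabla f(y)$ and
$\E\|G-\nabla f(y)\|^2=\sigma(y)^2/N$.
\end{itemize}
\end{lemma}

\begin{lemma}[One sampled step]\label{lem:step}
Let $0<\alpha\le1/L$. Suppose that the pair $(x,y)\in X\times Y$ is
independent of $\xi_1,\dots,\xi_N$, and let $z$ be given by
\eqref{eq:step}. Then
\[
\E\big[2\alpha\Delta(z)+\|z-x\|^2\big]\le
\E\big[2\alpha\Delta(x)+(1-c\alpha)\|y-x\|^2\big]
+\frac{(1+L\alpha)\alpha^2}{N}\,\E\,\sigma(y)^2 .
\]
\end{lemma}

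\begin{proof}
All terms are nonnegative, so we may condition on $(x,y)$ and treat it
as fixed. Put $\theta:=L\alpha$, $e:=\alpha(G-\nabla f(y))$ and
\[
m(u):=2\alpha[\ell(y;u)+\varphi(u)-g^*]+\|u-y\|^2 .
\]
Since $z$ minimizes $m+2\langle e,\cdot\rangle$ over $X$,
Lemma~\ref{lem:basic}(a) gives
\begin{equation}\label{eq:three}
m(z)+\|z-x\|^2\le m(x)+2\langle e,x-z\rangle .
\end{equation}
Bounding $m(z)$ from below and $m(x)$ from above by
Lemma~\ref{lem:basic}(b), we get
\[
2\alpha\Delta(z)+\|z-x\|^2\le2\alpha\Delta(x)+(1-c\alpha)\|y-x\|^2+R,
\]
where $R:=2\langle e,x-z\rangle-(1-\theta)\|y-z\|^2$.

Let $\bar z$ be the exact step, that is, the minimizer of $m$ over $X$.
Adding $m(\bar z)+\|z-\bar z\|^2\le m(z)$ to \eqref{eq:three} with
$\bar z$ in place of $x$ shows that $\|\bar z-z\|\le\|e\|$. With the
nonrandom point $p:=\theta\bar z+(1-\theta)y$,
\[
R-2\langle e,x-p\rangle
=2\theta\langle e,\bar z-z\rangle
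+(1-\theta)\big[2\langle e,y-z\rangle-\|y-z\|^2\big]
\le2\theta\|e\|^2+(1-\theta)\|e\|^2 .
\]
Lemma~\ref{lem:basic}(c) now gives
$\E R\le(1+\theta)\alpha^2\sigma(y)^2/N$.
\end{proof}

\section{Acceleration for smooth convex problems with multiplicative
noise}\label{sec:convex}

\begin{algo}[FISTA with dynamic sampling \cite{JT}]\label{alg:fista}
Set $y^1:=z^0$. For $t\ge1$, let $z^t$ be a sampled step from $y^t$
with stepsize $\alpha_t$ and batch size $N_t$, and set
\[
y^{t+1}:=z^t+\frac{\beta_t-1}{\beta_{t+1}}(z^t-z^{t-1}).
\]
\end{algo}

The parameters are deterministic. With the convention
$\alpha_0=\beta_0=0$, we require
\begin{equation}\label{eq:param}
0<\alpha_t\le1/L,\qquad\beta_t\ge\beta_1=1,\qquad
\alpha_t\beta_t(\beta_t-1)\le\alpha_{t-1}\beta_{t-1}^2
\qquad(t\ge1).
\end{equation}
Let $s^0:=z^0$ and $s^t:=\beta_tz^t-(\beta_t-1)z^{t-1}$. The
definitions of $y^t$ and $s^t$ can be rewritten as
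\begin{equation}\label{eq:avg}
y^t=\Big(1-\frac1{\beta_t}\Big)z^{t-1}+\frac{s^{t-1}}{\beta_t},\qquad
z^t=\Big(1-\frac1{\beta_t}\Big)z^{t-1}+\frac{s^t}{\beta_t}
\qquad(t\ge1).
\end{equation}
Define the expected energy, the noise weights and their tails by
\[
\En_t:=\E\big[2\alpha_t\beta_t^2\Delta(z^t)+\|s^t-x^*\|^2\big],\qquad
w_t:=\frac{\alpha_t^2\beta_t^2}{N_t},\qquad
W_k:=\sum_{t>k}w_t .
\]
In particular, $\En_0=\E\|z^0-x^*\|^2<\infty$.

\subsection{An error bound}

\begin{proposition}\label{prop:energy}
Under Assumptions \ref{as:iid}--\ref{as:noise} and \eqref{eq:param},
for all $t\ge1$,
\[
\En_t\le\En_{t-1}+(1+L\alpha_t)\,w_t\,\E\,\sigma(y^t)^2 .
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:step} with $c=0$, $y=y^t$ and
$x=(1-1/\beta_t)z^{t-1}+x^*/\beta_t$, and multiply by $\beta_t^2$. By
\eqref{eq:avg}, $\beta_t(z^t-x)=s^t-x^*$ and
$\beta_t(y^t-x)=s^{t-1}-x^*$. By convexity and \eqref{eq:param},
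\[
\alpha_t\beta_t^2\Delta(x)\le\alpha_t\beta_t(\beta_t-1)\Delta(z^{t-1})
\le\alpha_{t-1}\beta_{t-1}^2\Delta(z^{t-1}).\qedhere
\]
\end{proof}

\subsection{Boundedness of the energy and the iterates}

Let $M_0:=\En_0$ and $M_t:=\max\{\En_1,\dots,\En_t\}$ for $t\ge1$.

\begin{proposition}\label{prop:bounded}
Suppose in addition that $W_0<\infty$. Then, for all $t\ge k\ge0$,
\[
\E\|z^t-x^*\|^2\le M_t\le
e^{6\sigma_L^2W_k}\big(M_k+3\sigma_*^2W_k\big).
\]
\end{proposition}

\begin{proof}
We have $z^0=y^1=s^0$ and $z^1=s^1$. For $t\ge1$, \eqref{eq:avg} shows
by induction that $z^t$ and $y^{t+1}$ are convex combinations of
$s^1,\dots,s^t$ with deterministic weights. By convexity of
$\|\cdot-x^*\|^2$,
\[
\E\|z^t-x^*\|^2\le M_t\quad\text{and}\quad
\E\|y^{t+1}-x^*\|^2\le M_t\qquad(t\ge0).
\]
Since $2(u+v)^2\le3u^2+6v^2$, condition \eqref{eq:noise} gives
$2\,\E\,\sigma(y^t)^2\le3\sigma_*^2+6\sigma_L^2M_{t-1}$. Insert this in
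Proposition~\ref{prop:energy}, and use $L\alpha_t\le1$,
$\En_{t-1}\le M_{t-1}$ and $M_t\le\max\{M_{t-1},\En_t\}$. The result is
\[
M_t\le(1+6\sigma_L^2w_t)\,M_{t-1}+3\sigma_*^2w_t\qquad(t\ge1).
\]
Iterate from $k$ to $t$ and use $1+u\le e^u$.
\end{proof}

\subsection{Rate of convergence and oracle complexity}

It remains to substitute the parameters. Part (i) below is the rate in
closed form. Parts (ii) and (iii) are the assertions of
\cite[Theorem 1]{JT}; see Remark~\ref{rem:compare}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:iid}--\ref{as:noise} hold. Take $\mu\in(0,1]$,
$a,b,\delta>0$ and $N_0\in\mathbb N$, and run
Algorithm~\ref{alg:fista} with
\[
\beta_t:=\frac{t+1}2,\qquad
\alpha_t\equiv\alpha:=\frac{\mu}{L+a/\sqrt{N_0}},\qquad
N_t:=N_0\big\lfloor(t+2+\delta)^3[\ln(t+2+\delta)]^{1+2b}\big\rfloor .
\]
\begin{itemize}
\item[(i)] Set
\[
W:=\frac{\alpha^2}{8N_0b[\ln(2+\delta)]^{2b}},\qquad
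B:=e^{6\sigma_L^2W}\big(\E\|z^0-x^*\|^2+3\sigma_*^2W\big).
\]
For all $t\ge1$,
\[
\E[g(z^t)-g^*]\le\frac{2B}{\alpha(t+1)^2},\qquad\E\|z^t-x^*\|^2\le B .
\]
\item[(ii)] Let $\phi\in(0,1)$ and
\[
t_0:=\max\Big\{1,\Big\lceil\exp\Big\{\Big(
\frac{15(\alpha\sigma_L)^2}{8\phi N_0b}\Big)^{1/(2b)}\Big\}
-1-\delta\Big\rceil\Big\}.
\]
Then
\[
\sup_{t\ge1}\E\|z^t-x^*\|^2\le
\frac{\max_{1\le t\le t_0}\En_t+\sigma_*^2/(5\sigma_L^2)}{1-\phi}.
\]
The same holds for every $t_0\ge1$ with $15\sigma_L^2W_{t_0}\le\phi$.
\item[(iii)] If $\sup_{\tau\ge1}\E\|z^\tau-x^*\|^2\le\mathsf J$, then
for all $t\ge1$,
\begin{align*}
(t+2)^2\,\E[g(z^{t+1})-g^*]\le{}&4\,\E[g(z^1)-g^*]
+\frac2\alpha\,\E\|s^1-x^*\|^2\\
&+\frac{(1+\mu)\mu^2}{4\alpha b[\ln(2+\delta)]^{2b}}
\Big(\frac{3\sigma_*^2}{a^2}
+\frac{15\sigma_L^2\mathsf J}{N_0L^2}\Big).
\end{align*}
\end{itemize}
\end{theorem}

\begin{proof}
Condition \eqref{eq:param} holds because $L\alpha\le\mu$ and
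$\beta_t(\beta_t-1)=\beta_{t-1}^2-\frac14$ for $t\ge2$. With
$u:=t+2+\delta>3$ we have $\ln u>1$, so
\[
N_t/N_0\ge(u^3-1)(\ln u)^{1+2b}\ge(t+1)^2u(\ln u)^{1+2b}.
\]
Therefore, for all $k\ge0$,
\begin{equation}\label{eq:tail}
W_k\le\frac{\alpha^2}{4N_0}\int_{k+2+\delta}^\infty
\frac{\mathrm du}{u(\ln u)^{1+2b}}
=\frac{\alpha^2}{8N_0b[\ln(k+2+\delta)]^{2b}}\le W .
\end{equation}

(i) Use Proposition~\ref{prop:bounded} with $k=0$, together with
$\frac\alpha2(t+1)^2\,\E\Delta(z^t)\le\En_t\le M_t$.

(ii) By \eqref{eq:tail}, the stated $t_0$ satisfies
$15\sigma_L^2W_{t_0}\le\phi$. For $t\ge t_0$, use
Proposition~\ref{prop:bounded} with $k=t_0$ and $e^\phi\le1/(1-\phi)$.
For $1\le t<t_0$, use $\E\|z^t-x^*\|^2\le M_t\le M_{t_0}$.

(iii) For $\tau\ge2$ we have $y^\tau=(1+q)z^{\tau-1}-qz^{\tau-2}$ with
$q=\frac{\tau-2}{\tau+1}\in[0,1)$. Since $q=0$ when $\tau=2$, the point
$z^0$ does not occur. Minkowski's inequality and \eqref{eq:noise} give
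\[
\E\,\sigma(y^\tau)^2\le\big(\sigma_*+3\sigma_L\sqrt{\mathsf J}\big)^2
\le3\sigma_*^2+15\sigma_L^2\mathsf J .
\]
Summing Proposition~\ref{prop:energy} over $\tau=2,\dots,t+1$ yields
\[
\frac\alpha2(t+2)^2\,\E\Delta(z^{t+1})\le\En_{t+1}
\le\En_1+(1+\mu)W\big(3\sigma_*^2+15\sigma_L^2\mathsf J\big).
\]
Multiply by $2/\alpha$. In $W$, use $\alpha^2\le\mu^2N_0/a^2$ for the
term with $\sigma_*^2$ and $\alpha^2\le\mu^2/L^2$ for the term with
$\mathsf J$.
\end{proof}

\begin{corollary}
Take $b=\frac12$ in Theorem~\ref{thm:main}. As $\epsilon\to0$, the
accuracy $\E[g(z^T)-g^*]\le\epsilon$ is reached with
$T=\mathcal O(\epsilon^{-1/2})$ iterations and
$\mathcal O(\epsilon^{-2}\ln^2(1/\epsilon))$ oracle calls.
\end{corollary}

\begin{proof}
Take $T=\lceil\sqrt{2B/(\alpha\epsilon)}\rceil$ in part (i), and note
that $\sum_{t\le T}N_t=\mathcal O(T^4\ln^2T)$.
\end{proof}

\begin{remark}[Comparison with the original statement]
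\label{rem:compare}
The rate in \cite[Theorem 1]{JT} is part (iii) with $1+\mu$ replaced by
the larger factor $1/(1-\mu)$. Part (ii) is the bound on $\mathsf J$ in
\cite[Remark 1]{JT}. It also gives the conclusion of
\cite[Proposition 2]{JT} for these parameters. Indeed, the hypothesis
there implies $W_{t_0}<\gamma<1/(15\sigma_L^2)$, so we may take
$\phi=15\gamma\sigma_L^2$.

The displayed $t_0$ is the one printed in \cite{JT}. The argument there
would need a further factor $1-\mu$ next to $\phi$, which
Lemma~\ref{lem:step} makes unnecessary. Also, the weights $(t+1)/2$
satisfy only the inequality in \eqref{eq:param}, rather than the
equality assumed in \cite{JT}.

Finally, we have corrected two indices in the boundedness estimate. As
printed, its supremum includes $t=0$, and the expression inside its
maximum is $\En_{t_0}$ instead of $\En_t$. Both corrections are
necessary. Take $X=\R$, $F\equiv0$, $\varphi=|\cdot|$ and
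$z^0=2\alpha$, so that $\sigma_*=0$ and every $\sigma_L>0$ is
admissible. Then $z^1=\alpha$, $\En_1=3\alpha^2<|z^0|^2$, and $\En_t=0$
for $t\ge3$. Including $t=0$ fails when $t_0=1$ and $\phi<\frac14$.
Using $\En_{t_0}$ alone fails when $t_0\ge3$.
\end{remark}

\begin{remark}[Size of the constants]
Suppose that $\sigma_L\le2L$, and take $\mu=b=\frac12$ and $N_0=2$, as
in \cite[Remark 2]{JT}. For every $\delta>0$ we have
$6\sigma_L^2W\le3/(4\ln2)<\ln3$ and $3W\le\alpha^2$. Part (i) then
gives
\[
\E[g(z^t)-g^*]\le\frac6{(t+1)^2}
\Big(\frac{\E\|z^0-x^*\|^2}\alpha+\alpha\sigma_*^2\Big).
\]
Only the variance at $x^*$ appears. In \cite{JT}, a bound of this type
is obtained by taking $\delta=44$, so that $t_0=1$.
\end{remark}

\section{Smooth strongly convex problems with multiplicative noise}
\label{sec:strong}

In this section $c>0$, and we may take $Y=X$.

\begin{algo}[Proximal gradient with dynamic sampling \cite{JT}]
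\label{alg:pg}
Start from $x^1\in X$. For $t\ge1$, let $x^{t+1}$ be a sampled step
from $x^t$ with stepsize $\alpha$ and batch size $N_t$.
\end{algo}

\begin{theorem}\label{thm:strong}
Let Assumptions \ref{as:iid}--\ref{as:noise} hold. Take $\mu\in(0,1]$,
$\zeta\in(0,1)$ and $N_0\in\mathbb N$, and run Algorithm~\ref{alg:pg}
with $\alpha:=\mu/L$ and $N_t:=N_0\lfloor\zeta^{-t}\rfloor$. Put
$K:=2\mu(1+\mu)/(N_0L)$. If $\rho\ge\zeta$ and $\rho>1-\mu c/L$, then
there is $\mathsf C>0$ such that, for all $t\ge1$,
\[
\E\|x^t-x^*\|^2\le\mathsf C\rho^t,\qquad
\E[g(x^{t+1})-g^*]\le
\Big(\frac{L/\mu-c}2+K\sigma_L^2\zeta^t\Big)\mathsf C\rho^t
+K\sigma_*^2\zeta^t .
\]
\end{theorem}

\begin{proof}
Let $d_t:=\E\|x^t-x^*\|^2$. We have $1/N_t\le2\zeta^t/N_0$ and
$\E\,\sigma(x^t)^2\le2\sigma_*^2+2\sigma_L^2d_t$. Lemma~\ref{lem:step}
with $x=x^*$ and $y=x^t$ therefore gives
\begin{equation}\label{eq:strong}
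2\alpha\,\E\Delta(x^{t+1})+d_{t+1}\le
\big(1-c\alpha+2\alpha K\sigma_L^2\zeta^t\big)d_t
+2\alpha K\sigma_*^2\zeta^t .
\end{equation}
Thus $u_t:=d_t/\rho^t$ is finite and satisfies
$u_{t+1}\le r_tu_t+2\alpha K\sigma_*^2/\rho$, where
$r_t\to(1-c\alpha)/\rho<1$. Such a sequence is bounded, which is the
first claim. For the second, drop $d_{t+1}$ from \eqref{eq:strong} and
divide by $2\alpha$.
\end{proof}

The choice $\rho=\max\{1-\mu c/(2L)+\phi,\zeta\}$ with $\phi>0$,
together with $1+\mu\le1/(1-\mu)$, gives \cite[Theorem 2]{JT}.

\begin{corollary}
If $1-\mu c/L<\zeta<1$, Algorithm~\ref{alg:pg} reaches
$\E[g(x^T)-g^*]\le\epsilon$ with $T=\mathcal O(\ln(1/\epsilon))$
iterations and $\mathcal O(1/\epsilon)$ oracle calls.
\end{corollary}

\begin{proof}
With $\rho=\zeta$ the gap is $\mathcal O(\zeta^T)$, while
$\sum_{t\le T}N_t=\mathcal O(\zeta^{-T})$.
\end{proof}

\section*{Appendix: proof of Lemma \ref{lem:basic}}

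(a) For $\lambda\in(0,1)$, minimality of $z$ and convexity of
$h-\|\cdot\|^2$ give
\[
h(z)\le h(z+\lambda(x-z))
\le(1-\lambda)h(z)+\lambda h(x)-\lambda(1-\lambda)\|z-x\|^2 .
\]
Subtract $h(z)$, divide by $\lambda$ and let $\lambda\to0$.

(b) The lower bound is the definition of $c$. For the upper bound,
\[
f(x)-\ell(y;x)=\int_0^1\langle\nabla f(y+\lambda(x-y))-\nabla f(y),
x-y\rangle\,\mathrm d\lambda\le\frac L2\|x-y\|^2 .
\]

(c) The vectors $\nabla F(y,\xi_j)-\nabla f(y)$ are independent and
centered, so the cross terms vanish in expectation when the square is
expanded. \qed

\end{document}
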